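# Sharp identification of path-independent consideration sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker maximizes an unknown linear order over consideration sets that are path independent, that is, both an attention filter and a psychological constraint. Given her choices from all menus of a finite set, we characterize the possible consideration sets at each menu. We also determine which items are certainly considered, and which are certainly neglected. The former can far outnumber the items in the minimally attentive psychological constraint of Carpentiere and Petralia (2023). If that constraint never has more than two items, consideration sets of size at most two explain the data. If it never has more than four, there may be a menu at which every path-independent explanation considers all but $O(\sqrt n)$ of the $n$ existing items.

## Introduction

Two restrictions are common in deterministic models of limited consideration. Under *limited attention*, removing an item that the decision maker (DM) overlooks does not alter what she considers. Under *rationalization theory*, an item considered in a menu is still considered in any submenu that contains it. Consideration that obeys both restrictions is called *path independent*.

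Carpentiere and Petralia (2023) bring the two theories together through their *minimally attentive psychological constraint*, here denoted by $\psi_*$. An item of a menu $A$ belongs to $\psi_*(A)$ if deleting it changes the choice from some menu containing $A$. This correspondence is determined by the data and obeys the second restriction, but it need not obey the first. We ask what the data reveal if the DM obeys both, and how much of it $\psi_*$ captures. Throughout, choice is observed on all menus of a finite set, and preference is an unobserved linear order.

We first describe exactly which subsets of a menu can be the DM's consideration set (Theorem 1). We then show that the items she certainly considers are found in three steps: enlarge the menu, delete the items revealed to be neglected there, and apply $\psi_*$ to the rest (Theorem 2). One round of this procedure exhausts the information in the data about single items, even when preference is not identified.

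Next we measure what this adds to $\psi_*$. Suppose $\psi_*$ never has more than $k$ items. Then each of the two theories, taken alone, explains the choice with consideration sets of size at most $k$. For $k\le 2$ they can also do so jointly (Theorem 3). For $k=3$ the data may prove that about half of all items are considered in a single menu, and for $k=4$ that almost all of them are (Theorem 4).

*Related literature.–* Limited attention is due to Masatlioglu, Nakajima, and Ozbay (2012), who characterize revealed attention and inattention in their model. The second restriction is studied by Cherepanov, Feddersen, and Sandroni (2013) and by Lleras et al. (2017). Under it, the least consideration set consists of the items chosen from the menu or from a larger one. Path independence goes back to Plott (1973), and its equivalence with the two restrictions to Aizerman and Malishevski (1981).

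The closest work is Lleras et al. (2021), who characterize choice with path-independent consideration and its revealed preference. To our knowledge, the consideration sets identified in that model have not been characterized. They cannot be obtained by pooling what the two theories reveal separately (Example 2). Geng and Ozbay (2021) and Geng (2022) assume a bound on the size of consideration sets, whereas we infer their size from data.

We borrow two tools. Interchangeability of menus is the Myhill–Nerode equivalence of automata theory, which Salant (2011) applies to choice. The greedy construction in Lemma 4 is the shelling construction of antimatroids of Korte and Lovász (1984); see also Yoshikawa, Hirai, and Makino (2017).

Section 1 fixes notation, and Section 2 presents the model. Section 3 solves the identification problem. Section 4 studies the size of the identified sets. Proofs are collected in the Appendix.

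## 1. Preliminaries

Let $X$ be a finite set of $n$ items. A *menu* is a nonempty subset of $X$. A *choice function* $c$ selects an item $c(A)\in A$ from each menu. A *choice correspondence* $\Gamma$ selects a nonempty set $\Gamma(A)\subseteq A$. We put $\Gamma(\varnothing)=\varnothing$, and let $c(\varnothing)$ be a symbol outside $X$. Braces are often dropped, as in $A\setminus x$ or $c(xy)$. Inclusions between correspondences are meant menu by menu.

A correspondence $\Gamma$ satisfies *Axiom $\alpha$* (is a *psychological constraint*) if $x\in A\subseteq B$ and $x\in\Gamma(B)$ imply $x\in\Gamma(A)$. It is an *attention filter* if $x\notin\Gamma(A)$ implies $\Gamma(A\setminus x)=\Gamma(A)$. Equivalently,
$$\Gamma(A)\subseteq B\subseteq A\quad\Longrightarrow\quad\Gamma(B)=\Gamma(A).\tag{1}$$
An *explanation* of $c$ is a pair $(\Gamma,\rhd)$, where $\rhd$ is a strict linear order and $c(A)=\max(\Gamma(A),\rhd)$ for every menu $A$. We call $\Gamma$ its *filter*.

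**Definition 1** (Carpentiere and Petralia, 2023). For a choice function $c$, let
$$\Gamma^{min}(A)=\{x\in A: c(A\setminus x)\ne c(A)\},\qquad \psi_*(A)=A\cap\bigcup_{B\supseteq A}\Gamma^{min}(B).$$
Write $xRy$ if $x\neq y$ and there is a menu $A$ with $x=c(A)$ and $y\in\psi_*(A)$. The choice $c$ is *consistent with minimally attentive ordered rationalization theory* (MAOR) if $(\psi_*,\rhd)$ is an explanation of $c$ for some $\rhd$.

In their notation, $\Gamma^{min}(A)=S_A\cup c(A)$ and $\psi_*=\psi_*^{min}$. Clearly $\psi_*$ satisfies Axiom $\alpha$.

Call a linear order *admissible* if it contains $R$. The pair $(\psi_*,\rhd)$ explains $c$ exactly when $\rhd$ is admissible. Thus $c$ is MAOR if and only if $R$ is acyclic, where acyclicity also excludes cycles of length two. We denote the transitive closure of $R$ by $R^+$.

## 2. Path-independent consideration

**Definition 2.** An explanation $(\Gamma,\rhd)$ is *path independent* (PI) if $\Gamma$ is an attention filter and satisfies Axiom $\alpha$.

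An item neglected by such a DM remains neglected, and without effect on her choice, whatever is added to the menu. This suggests the following observable relation.

**Definition 3.** Two sets $A,B\subseteq X$ are *interchangeable*, written $A\approx B$, if $c(A\cup U)=c(B\cup U)$ for all $U\subseteq X$.

**Lemma 1.** *For any choice function, $\approx$ is an equivalence relation with the following properties.*

(a) *If $A\approx B$ and $A'\approx B'$, then $A\cup A'\approx B\cup B'$. In particular, $A\subseteq B\subseteq C$ and $A\approx C$ imply $B\approx C$.*

(b) *$x\in\psi_*(A)$ if and only if $A\setminus x\not\approx A$.*

(c) *If $B\subseteq A$ and $B\approx A$, then $\psi_*(A)\subseteq\psi_*(B)$.*

(d) *If $W$ is a minimal subset of $A$ interchangeable with $A$, then $\psi_*(W)=W$.*

So $\psi_*(A)$ collects the items that are individually indispensable. An upper bound on consideration comes from preference, since an item passed over for a worse one was not considered. For a linear order $\rhd$, let
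$$M_\rhd(A)=\{y\in A:\ \text{there is no } T \text{ with } y\in T\subseteq A \text{ and } y\rhd c(T)\}.$$

**Lemma 2.** (i) *If $(\Gamma,\rhd)$ is a PI explanation of $c$, then $\rhd$ is admissible, $\psi_*\subseteq\Gamma\subseteq M_\rhd$, and $\Gamma(A)\approx A$ for all $A$.*

(ii) *If $\rhd$ is admissible, then $(M_\rhd,\rhd)$ is a PI explanation of $c$.*

Hence a choice function has a PI explanation if and only if it is MAOR. This is in substance the characterization of Lleras et al. (2021). We prove the lemma to keep the paper self-contained.

## 3. Identification of consideration sets

### 3.1 Possible consideration sets

Since $\rhd$ is unobserved, we replace it by $R^+$ in the upper bound.

**Definition 4.** An item $y\in A$ is *revealed neglected* in $A$ if $yR^+c(T)$ for some $T$ with $y\in T\subseteq A$. Let $\overline\psi(A)$ be the set of items of $A$ that are not revealed neglected in $A$.

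Note that $M_\rhd\subseteq\overline\psi$ for every admissible $\rhd$.

**Theorem 1.** *Let $c$ be MAOR, let $A$ be a menu, and let $G\subseteq A$. Some PI explanation of $c$ has $\Gamma(A)=G$ if and only if the following conditions hold:*

(i) *$R$ remains acyclic after adding all pairs $(c(T),g)$ such that $T\subseteq A$, $g\in G\cap T$, and $g\ne c(T)$;*

(ii) *$\overline\psi(S)\setminus(A\setminus G)\approx S$ for every menu $S\supseteq A$.*

Condition (i) says that $G$ is not too large, in that some admissible preference allows all its items to be considered. Condition (ii) says that $G$ is not too small. In any larger menu, one must be able to delete, all at once and without effect, the items of $A\setminus G$ and those revealed neglected. The proof shows that any linear order extending the relation in (i) can serve as the DM's preference.

**Example 1.** Let $X=\{1,2,3,4,5\}$. The DM chooses the largest number available, except that she chooses $4$ from menus containing $4$, $5$, and at least one of $1,3$. A PI explanation ranks larger numbers higher and neglects only item $5$, in those menus.

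Since $c(45)=5$ and $c(X)=4$, we have $5R4$, and so $\overline\psi(X)=1234$. For $A=X$, condition (i) says that $5\notin G$. Condition (ii) then says that $G$ contains $4$ and at least one of $1,3$. Thus both $14$ and $34$ are possible consideration sets, but their intersection is not.

### 3.2 Revealed consideration

We now look for the items that all PI explanations treat alike.

**Definition 5.** The set of items *revealed considered* in $A$ is
$$\underline\psi(A)=A\cap\bigcup_{S\supseteq A}\psi_*\big(\overline\psi(S)\big).$$

**Theorem 2.** *Let $c$ be MAOR. For every menu $A$,*
$$\bigcap\Gamma(A)=\underline\psi(A)\qquad\text{and}\qquad\bigcup\Gamma(A)=\overline\psi(A),$$
*where $\Gamma$ ranges over the filters of all PI explanations of $c$.*

In particular $\psi_*\subseteq\underline\psi$. The inclusion can be strict, because an item may be dispensable only thanks to a substitute that is revealed neglected.

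**Example 2.** Change a single observation in Example 1, by setting $c(123)=2$. Keep the same preference, and let $\Gamma$ neglect exactly:

- item $2$, when $4$ or $5$ is available;
- item $3$, when $1$ and at least one of $2,4,5$ are available;
- item $5$, when $4$ and at least one of $1,3$ are available.

This is a PI explanation. Only the deletion of $4$ changes the choice from $X$, so $\psi_*(X)=4$.

However, $c(23)=3$ and $c(123)=2$ give $3R2$. Item $3$ is now revealed neglected in $X$, and $\overline\psi(X)=124$. Since $c(1245)\neq c(245)$, item $1$ is revealed considered in $X$.

Neither theory reveals this on its own. Axiom $\alpha$ allows the consideration set $\psi_*(X)=4$. Limited attention allows the set $34$, by the construction in Lemma 3 below.

### 3.3 Unique consideration sets

The next result says when the data single out one filter, either outright or under the hypothesis that the DM considers as little as possible.

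**Corollary 1.** *Let $c$ be MAOR.*

(i) *All PI explanations of $c$ have the same filter if and only if $\underline\psi=\overline\psi$.*

(ii) *There is a least filter among the PI explanations of $c$ if and only if $\underline\psi(A)\approx A$ for every menu $A$. In that case the least filter is $\underline\psi$.*

Example 1 has no least filter. In Example 2 the filter described is the least one, although it differs from $\psi_*$. This follows from Axiom $\alpha$, because $1,4\in\underline\psi(X)$, $2\in\psi_*(123)$, $3\in\psi_*(13)\cap\psi_*(2345)$, and $5\in\psi_*(1235)\cap\psi_*(245)$.

## 4. Size of the identified consideration sets

**Definition 6.** The *width* of $c$ is the largest value of $|\psi_*(A)|$ over all menus $A$.

A small width suggests a DM who examines few items. Each of the two theories supports this reading.

**Lemma 3.** *Let $c$ be MAOR of width at most $k$, and let $\rhd$ be admissible. Then $c$ has explanations $(\psi,\rhd)$ and $(\Gamma,\rhd)$ such that $\psi$ satisfies Axiom $\alpha$, $\Gamma$ is an attention filter, and $|\psi(A)|,|\Gamma(A)|\le k$ for all $A$.*

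### 4.1 Width at most two

For the smallest widths, a single filter can play both roles.

**Theorem 3.** *Let $k\le2$, let $c$ be MAOR of width at most $k$, and let $\rhd$ be admissible. Then $c$ has a PI explanation $(\Gamma,\rhd)$ with $|\Gamma(A)|\le k$ for all $A$.*

### 4.2 Larger width

From three onward, the width places no bound on consideration that is independent of $n$.

**Theorem 4.** *Let $k\ge3$, and let $m,t$ be positive integers with $m\le\binom{t}{k-2}$. On $m+t+2$ items there are a MAOR choice function of width at most $k$ and a menu $A$ of $m$ items such that $\Gamma(A)=A$ in every PI explanation.*

The construction repeats the mechanism of Example 2. Choice from the submenus of $A$ is rational. For each $a\in A$, a bundle of $k-2$ outside items makes the better substitutes of $a$ revealed neglected, and so proves that $a$ is considered. Since $t$ outside items form $\binom t{k-2}$ bundles, few of them are needed when $k\geq 4$.

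This polynomial relation between inside and outside items cannot be replaced by a faster one.

**Proposition 1.** *If $c$ is MAOR of width at most $k$, then $|\underline\psi(A)|\le k\,(|X\setminus A|+1)^k$ for every menu $A$.*

Let $\mu_k(n)$ be the largest size of a set $\underline\psi(A)$, over all MAOR choices of width at most $k$ on $n$ items.

**Corollary 2.** *We have $\mu_2(n)\le2$, and $\mu_3(n)\ge\lfloor n/2\rfloor-1$ for $n\ge4$. For each fixed $k\ge4$, as $n\to\infty$,*
$$n-O\big(n^{1/(k-2)}\big)\ \le\ \mu_k(n)\ \le\ n-\Omega\big(n^{1/k}\big).$$

We have not determined the exact exponent, nor whether the fraction one half is optimal for $k=3$. Table 1 summarizes the comparison.

| Width at most | Axiom $\alpha$ alone | Attention filter alone | Both |
|:-:|:-:|:-:|:-:|
| $2$ | $\le2$ | $\le2$ | $\le2$ |
| $3$ | $\le3$ | $\le3$ | can be $\ge\lfloor n/2\rfloor-1$ |
| $k\ge4$ | $\le k$ | $\le k$ | can be $n-O(n^{1/(k-2)})$ |

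*Table 1. Size of the largest consideration set needed to explain a MAOR choice on $n$ items, under each restriction on the filter.*

## Appendix: proofs

***Proof of Lemma 1.*** The relation $\approx$ is clearly an equivalence.

(a) For every $U$ we have $c(A\cup A'\cup U)=c(B\cup A'\cup U)=c(B\cup B'\cup U)$. For the second claim, $B=A\cup B\approx C\cup B=C$.

(b) If $c((A\setminus x)\cup U)\ne c(A\cup U)$, then $x\in A\setminus U$ and $x\in\Gamma^{min}(A\cup U)$. Conversely, if $x\in A\subseteq B$ and $x\in\Gamma^{min}(B)$, then $U=B\setminus x$ distinguishes $A\setminus x$ from $A$.

(c) Let $x\in\psi_*(A)$. If $x\notin B$, then (a) gives $A\setminus x\approx A$, contrary to (b). So $x\in B$, and Axiom $\alpha$ gives $x\in\psi_*(B)$.

(d) This follows from (b) and minimality. ∎

***Proof of Lemma 2.*** (i) By Axiom $\alpha$, we have $\Gamma(A\cup U)\subseteq\Gamma(A)\cup U\subseteq A\cup U$. By (1), the menus $\Gamma(A)\cup U$ and $A\cup U$ have the same consideration set, hence the same choice. Thus $\Gamma(A)\approx A$.

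Lemma 1(c) now gives $\psi_*\subseteq\Gamma$, which implies that $\rhd$ contains $R$. Finally, if $y\in\Gamma(A)$ and $y\in T\subseteq A$, then $y\in\Gamma(T)$, so $y\rhd c(T)$ fails. Hence $\Gamma\subseteq M_\rhd$.

(ii) Write $M=M_\rhd$. Admissibility and Axiom $\alpha$ for $\psi_*$ give
$$y\in T\subseteq B\ \text{ and }\ y\rhd c(T)\quad\Longrightarrow\quad y\notin\psi_*(B),\ \text{ and so }\ c(B\setminus y)=c(B).\tag{2}$$
Hence $c(A)\in\psi_*(A)\subseteq M(A)$. Taking $T=A$ in the definition of $M$ shows that no item of $M(A)$ is better than $c(A)$. So $(M,\rhd)$ explains $c$. Axiom $\alpha$ for $M$ is immediate.

Let $A_y$ be the set of items of $A$ that are not better than $y$. We claim that, for $y\in A$,
$$y\in M(A)\iff c(A_y)=y.\tag{3}$$
For the forward implication, take $T=A_y$. For the converse, suppose $y\in T\subseteq A$ and $y\rhd c(T)$. By (2), deleting from $T$ the items better than $y$, one at a time, never changes the choice. So $y\rhd c(T_y)$. Since $T_y\subseteq A_y$, (2) gives $c(A_y)\ne y$.

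Now let $u\in A\setminus M(A)$ and $y\in A\setminus u$. If $u\rhd y$, then $(A\setminus u)_y=A_y$. If $y\rhd u$, then $A_u\subseteq A_y$ and $u\rhd c(A_u)$, so (2) gives $c(A_y\setminus u)=c(A_y)$. By (3), $M(A\setminus u)=M(A)$. Thus $M$ is an attention filter. ∎

The main proofs rest on two further lemmas. The first extracts a PI explanation from a suitable psychological constraint.

**Lemma 4.** *Let $(N,\rhd)$ be an explanation of $c$ such that $N$ satisfies Axiom $\alpha$ and $N(S)\approx S$ for every menu $S$. Then $c$ has a PI explanation $(\Gamma,\rhd)$ with $\Gamma\subseteq N$. Moreover, for every menu $B$ there is $S\supseteq B$ with $N(S)\subseteq\Gamma(B)$.*

*Proof.* Call a list $(u_1,\dots,u_n)$ of all items *feasible* if $u_i\in N(\{u_i,\dots,u_n\})$ for every $i$. Since $N$ is nonempty on menus, any initial segment built by this rule extends to a feasible list. Let $\Gamma(B)$ consist of the items that come first among those of $B$ in some feasible list.

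The correspondence $\Gamma$ clearly satisfies Axiom $\alpha$. It is an attention filter, because deleting an item that never comes first does not change which item comes first in any feasible list. Axiom $\alpha$ for $N$ gives $\Gamma\subseteq N$.

Fix $B$, and start from $S=X$. As long as $N(S)\not\subseteq B$, remove from $S$ an item of $N(S)\setminus B$ and append it to the list. The process stops with $N(S)\subseteq B\subseteq S$. Any item of $N(S)$ may be listed next, so $N(S)\subseteq\Gamma(B)$.

By Lemma 1(a), $B\approx N(S)$. Hence $c(B)=c(N(S))\in\Gamma(B)$. Since $c(B)$ is the best item of $N(B)\supseteq\Gamma(B)$, it is the best item of $\Gamma(B)$. ∎

Observe that if $\rhd$ is admissible, $N\subseteq M_\rhd$, and $N(S)\approx S$ for all $S$, then $(N,\rhd)$ is automatically an explanation. Indeed, $c(S)=c(N(S))\in N(S)\subseteq M_\rhd(S)$.

The second lemma shows that the unidentified part of preference matters only through binary menus.

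**Lemma 5.** *Let $\rhd$ be admissible, and let $y\in\overline\psi(S)\setminus M_\rhd(S)$. Then there is $u\in M_\rhd(S)$ such that $y\rhd u=c(uy)$ and $\{u,y\}\approx\{u\}$.*

*Proof.* Write $M=M_\rhd$. By (1), $y\notin M(M(S)\cup y)$. Take a minimal $T$ such that $y\in T\subseteq M(S)\cup y$ and $y\rhd c(T)$. Put $u=c(T)$, so that $u\in M(S)$. By (2) and minimality, $y$ is the best item of $T$.

Suppose $T$ has a third item $v$. Minimality gives $c(T\setminus v)=y$. Moreover $u\in\psi_*(T\setminus v)$, because $u=c(T)$. Hence $yRc(T)$, which contradicts $y\in\overline\psi(S)$.

So $T=\{u,y\}$. By (2) and Lemma 1(b), $\{u,y\}\approx\{u\}$. ∎

***Proof of Theorem 1.*** $(\Longrightarrow)$. Let $(\Gamma,\rhd)$ be a PI explanation with $\Gamma(A)=G$. By Lemma 2(i), $\rhd$ is admissible and $G\subseteq M_\rhd(A)$. So $\rhd$ contains the relation in (i), which is therefore acyclic.

For $S\supseteq A$, Axiom $\alpha$ and Lemma 2(i) give
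$$\Gamma(S)\subseteq\overline\psi(S)\setminus(A\setminus G)\subseteq S.$$
Since $\Gamma(S)\approx S$, condition (ii) follows from Lemma 1(a).

$(\Longleftarrow)$. Let $\rhd$ be a linear order extending the relation in (i), and write $M=M_\rhd$. Then $\rhd$ is admissible and $G\subseteq M(A)$. Define
$$N(S)=\begin{cases}M(S)\setminus(A\setminus G)&\text{if }S\supseteq A,\\ M(S)&\text{otherwise.}\end{cases}$$
The map $N$ satisfies Axiom $\alpha$. We show that $N(S)\approx S$ for all $S$. By Lemma 2, we may assume $S\supseteq A$.

Put $S'=A\cup M(S)$. Since $M(S)\subseteq S'\subseteq S$, we have $M(S')=M(S)$ and $S'\approx S$. Let $H=\overline\psi(S')\setminus(A\setminus G)$. Then $N(S)\subseteq H$, and (ii) gives $H\approx S$.

Take $y\in H\setminus N(S)$. As $y\notin A\setminus G$, we have $y\notin M(S)$. Hence $y\in A$, and so $y\in G$. Lemma 5, applied to $S'$, gives $u\in M(S)$ with $y\rhd u=c(uy)$ and $\{u,y\}\approx\{u\}$. Since $y\in G\subseteq M(A)$, the item $u$ is not in $A$. Therefore $u\in N(S)$, and $N(S)\cup y\approx N(S)$. Taking the union over all such $y$ gives $N(S)\approx H\approx S$.

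Lemma 4 now yields a PI explanation with $\Gamma(A)\subseteq N(A)=G$, and a menu $S\supseteq A$ with $N(S)\subseteq\Gamma(A)$. The last inclusion implies $M(S)\subseteq A$. By (1), $M(S)=M(A)$, so $N(S)=G$. Hence $\Gamma(A)=G$. ∎

***Proof of Theorem 2.*** For any item $x$, some linear extension of the partial order $R^+$ puts below $x$ only the items that $R^+$ puts below $x$. To get it, rank those items at the bottom, then $x$, then all others, ordering each block consistently with $R^+$. Symmetrically, some linear extension puts above $x$ only the items that $R^+$ puts above $x$.

*The union.* By Lemma 2(i), every PI explanation has $\Gamma\subseteq\overline\psi$. Conversely, let $x\in\overline\psi(A)$. Choose an admissible $\rhd$ such that $x\rhd z$ implies $xR^+z$. Then $x\in M_\rhd(A)$, and $(M_\rhd,\rhd)$ is a PI explanation.

*The intersection.* Let $x\in A\subseteq S$ and $x\in\psi_*(\overline\psi(S))$. In any PI explanation, $\Gamma(S)\subseteq\overline\psi(S)\subseteq S$. By (1) and Lemma 2(i), we get $x\in\Gamma(\overline\psi(S))=\Gamma(S)$. Axiom $\alpha$ gives $x\in\Gamma(A)$.

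Conversely, let $x\in A\setminus\underline\psi(A)$. Choose an admissible $\rhd$ such that $y\rhd x$ implies $yR^+x$, and write $M=M_\rhd$. Let $N(S)=M(S)\setminus x$ if $S\supseteq A$, and $N(S)=M(S)$ otherwise. Then $N$ satisfies Axiom $\alpha$. By Lemma 4, a PI explanation with $x\notin\Gamma(A)$ exists once we show that $N(S)\approx S$ for $S\supseteq A$.

Let $H=\overline\psi(S)\setminus x$, which contains $N(S)$. Since $x\notin\psi_*(\overline\psi(S))$, Lemma 1(b) gives $H\approx\overline\psi(S)$. Since $M(S)\subseteq\overline\psi(S)\subseteq S$, we obtain $H\approx S$.

Take $y\in H\setminus N(S)$, and let $u\in M(S)$ be given by Lemma 5. If $u=x$, then $y\rhd x=c(xy)$. Our choice of $\rhd$ then gives $yR^+c(xy)$, contrary to $y\in\overline\psi(S)$. Hence $u\in N(S)$, and $N(S)\cup y\approx N(S)$. It follows that $N(S)\approx H\approx S$. ∎

***Proof of Corollary 1.*** Part (i) is immediate from Theorem 2.

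For (ii), a least filter must equal $\underline\psi$ by Theorem 2, and then Lemma 2(i) gives $\underline\psi(A)\approx A$. Conversely, suppose $\underline\psi(A)\approx A$ for all $A$. The correspondence $\underline\psi$ satisfies Axiom $\alpha$ and is contained in $M_\rhd$ for any admissible $\rhd$. Lemma 4 gives a PI explanation with $\Gamma\subseteq\underline\psi$, and Theorem 2 forces equality. ∎

***Proof of Lemma 3.*** Take $\psi=\psi_*$. To define $\Gamma$, enumerate the subsets of $X$ in any order of nondecreasing size. Let $\Gamma(A)$ be the first set $W$ with $W\subseteq A$ and $W\approx A$.

By Lemma 1(d), $\psi_*(W)=W$. Hence $|W|\le k$ and $c(A)=c(W)=\max(W,\rhd)$. If $W\subseteq B\subseteq A$, then $B\approx A$, so $\Gamma(B)=W$. Thus $\Gamma$ is an attention filter. ∎

***Proof of Theorem 3.*** We show by induction on $|Y|$ that, for every $Y\subseteq X$, there is a map $N$ on the subsets of $Y$ that satisfies Axiom $\alpha$ and
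$$N(S)\subseteq S,\qquad N(S)\approx S,\qquad\psi_*(N(S))=N(S).\tag{4}$$
This suffices. For $Y=X$, (4) gives $|N(S)|\le k$ and $c(S)=c(N(S))=\max(N(S),\rhd)$, so Lemma 4 applies.

The case $Y=\varnothing$ is trivial. Otherwise, let $a=c(Y)$ and $Y_1=Y\setminus a$. Suppose $N$ has been defined on the subsets of $Y_1$. Note that $a\in\psi_*(S\cup a)$ for all $S\subseteq Y_1$.

Given $Y_j\subseteq Y_1$, let $W_j$ be a minimal subset of $N(Y_j)\cup a$ interchangeable with it. By Lemma 1,
$$W_j\approx Y_j\cup a,\qquad a\in W_j,\qquad\psi_*(W_j)=W_j.$$
In particular $|W_j|\le2$. If $W_j=\{a\}$, stop. Otherwise $W_j=\{a,u_j\}$ with $u_j\in N(Y_j)$, and we continue with $Y_{j+1}=Y_j\setminus u_j$. The process produces items $u_1,\dots,u_h$, and ends with $W_{h+1}=\{a\}$.

For $S\subseteq Y_1$, let $j$ be the least index with $u_j\in S$, or $j=h+1$ if there is none. Put $N(S\cup a)=W_j$. Since $W_j\subseteq S\cup a\subseteq Y_j\cup a$, (4) holds.

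It remains to check Axiom $\alpha$. The item $a$ is selected whenever it is available. If $j\le h$ and $u_j\in S'\subseteq S$, then $u_j\in N(S'\cup a)$ by construction. Also $u_j\in N(S')$, because $u_j\in N(Y_j)$ and $S'\subseteq Y_j$. ∎

***Proof of Theorem 4.*** Put $r=k-2\ge1$. The ground set consists of the *products* $1,\dots,m+2$ and a set $Z$ of $t$ *signals*. The order $\rhd$ ranks larger products higher, and puts the signals below all products in an arbitrary order. Fix a map $\ell$ from the $r$-element subsets of $Z$ onto $\{1,\dots,m\}$.

*Step 1: the choice function.* Suppose a menu $B$ has exactly $r$ signals, and let $a=\ell(B\cap Z)$. A product $i$ is *marked* if $i\ge a$ and $i$ has the parity of $a$. A marked product $j\in B$ is *hidden* if $B$ contains both

- a marked product smaller than $j$, and
- a product $b\ge j-1$ whose parity is opposite to that of $a$.

Define
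$$\Gamma_0(B)=\begin{cases}B&\text{if }|B\cap Z|<r,\\ B\text{ without its hidden products}&\text{if }|B\cap Z|=r,\\ \text{the }r+1\text{ worst signals of }B&\text{if }|B\cap Z|>r.\end{cases}$$
A neglected item stays neglected when the menu grows, so $\Gamma_0$ satisfies Axiom $\alpha$.

It is also an attention filter. This is clear in the first and third cases. In the second case, the smallest marked product of $B$ and the products of parity opposite to that of $a$ are never hidden. They alone determine which products are hidden, so deleting a hidden product changes nothing else.

Let $c(B)=\max(\Gamma_0(B),\rhd)$. By Lemma 2, $c$ is MAOR and $\Gamma^{min}\subseteq\psi_*\subseteq\Gamma_0$.

*Step 2: the sets $\Gamma^{min}(B)$.* If $B$ has more than $r$ signals, then $\Gamma^{min}(B)$ contains no product. Suppose $B$ has at most $r$ signals and at least one product. Define:

- $p(B)$, its largest product;
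- $q(B)$, its largest product of parity opposite to that of $p(B)$, if any;
- $s(B)$, its second largest product with the parity of $p(B)$, if any.

Call $B$ *exceptional* if it has exactly $r$ signals and $p(B)$ is hidden. Equivalently, $B$ has exactly $r$ signals, $s(B)$ exists and is marked, and $q(B)=p(B)-1$.

If $B$ is not exceptional, then $c(B)=p(B)$. By Axiom $\alpha$, deleting another product does not change the choice. So $p(B)$ is the only product in $\Gamma^{min}(B)$.

If $B$ is exceptional, then $c(B)=q(B)$ and $p(B)\notin\Gamma^{min}(B)$. Deleting a product other than $p(B),q(B),s(B)$ leaves these three unchanged. So the only products that can lie in $\Gamma^{min}(B)$ are $q(B)$ and $s(B)$.

*Step 3: the width is at most $k$.* Let $D$ be a menu. If $D$ has more than $r$ signals, or has no product, then $|\psi_*(D)|\le|\Gamma_0(D)|\le r+1$. Assume from now on that $D$ has a product and at most $r$ signals.

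Let $x\in\psi_*(D)$ be a product, and take $B\supseteq D$ with $x\in\Gamma^{min}(B)$. If $x$ is the largest product of its parity in $D$, then $x$ is $p(D)$ or $q(D)$. Otherwise $x$ is neither $p(B)$ nor $q(B)$. By Step 2, $B$ is then exceptional and $x=s(B)$, so $x$ is marked. The only larger product of the same parity in $B$ is $p(B)$, which must therefore lie in $D$. Hence $x=s(D)$.

So $\psi_*(D)$ contains no product other than $p(D),q(D),s(D)$. If $D$ has fewer than $r$ signals, this gives $|\psi_*(D)|\le r+2=k$.

If $D$ has exactly $r$ signals, we must exclude one of the three products. Every $B\supseteq D$ with a product in $\Gamma^{min}(B)$ has the same signals as $D$, so the marked products are the same throughout. Suppose $s(D),q(D)\in\psi_*(D)$. As just shown, $s(D)$ is marked. Hence $q(D)$, which has the other parity, is not marked.

Take $B\supseteq D$ with $q(D)\in\Gamma^{min}(B)$. Since $q(D)<p(D)\le p(B)$, Step 2 shows that $B$ is exceptional. Since $s(B)$ is marked, we must have $q(D)=q(B)=p(B)-1$. This forces $q(D)=p(D)-1$. Thus $D$ is exceptional, so $p(D)\notin\Gamma_0(D)\supseteq\psi_*(D)$. Again $|\psi_*(D)|\le r+2=k$.

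*Step 4: full consideration.* Let $A=\{1,\dots,m\}$, and fix $a\in A$. Choose a set $Z_a$ of $r$ signals with $\ell(Z_a)=a$, and put $S=A\cup Z_a$.

Let $j\in A$ be marked and larger than $a$. The menu $T=Z_a\cup\{a,j-1,j\}\subseteq S$ is exceptional, so $c(T)=j-1$. On the other hand, $c(\{j-1,j\})=j$. Hence $jRc(T)$, and $j$ is revealed neglected in $S$. All other items of $S$ belong to $\Gamma_0(S)\subseteq\overline\psi(S)$. Therefore $\overline\psi(S)$ contains $Z_a$, and its only marked product is $a$.

Now let $j$ be the marked one among $m+1$ and $m+2$, and let $B=\overline\psi(S)\cup\{j-1,j\}$. The menu $B$ is exceptional, while $B\setminus a$ is not. Thus
$$c(B)=j-1\ne j=c(B\setminus a).$$
So $a\in\psi_*(\overline\psi(S))$. As $a$ was arbitrary, $\underline\psi(A)=A$, and Theorem 2 concludes the proof. ∎

***Proof of Proposition 1.*** Fix an admissible $\rhd$, and write $M=M_\rhd$ and $t=|X\setminus A|$. Partition the subsets of $X\setminus A$ into classes under $\approx$. By Lemma 1(d), each class has a member with at most $k$ items. So the number of classes is at most $\sum_{j\le k}\binom tj\le(t+1)^k$.

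By Lemma 1(a), each class is closed under unions, and thus has a largest member $Z^*$. It suffices to show that every $x\in\underline\psi(A)$ lies in $\psi_*(M(A\cup Z^*))$ for one of these sets $Z^*$.

Take $S\supseteq A$ with $x\in\psi_*(\overline\psi(S))$. By Lemma 1(c), $x\in\psi_*(M(S))$. Hence the set $F=M(S)\setminus x$ is not interchangeable with $S$.

Let $Z=M(S)\setminus A$, which is a subset of $F$. Let $Z^*$ be the largest member of its class, and put $S^*=A\cup Z^*$. Since $M(S)\subseteq A\cup Z\subseteq S$, we have $M(A\cup Z)=M(S)$ and $S^*\approx A\cup Z\approx S$. By Axiom $\alpha$, $M(S^*)\cap A\subseteq M(S)$. Therefore
$$M(S^*)\setminus x\ \subseteq\ F\cup Z^*\ \subseteq\ S^*.$$
Now $F\cup Z^*\approx F\not\approx S^*$. By Lemma 1(a), $M(S^*)\setminus x\not\approx S^*$. Since $S^*\approx M(S^*)$, Lemma 1(b) gives $x\in\psi_*(M(S^*))$. ∎

***Proof of Corollary 2.*** The bound on $\mu_2$ follows from Theorems 2 and 3. For $k=3$, apply Theorem 4 with $m=\lfloor n/2\rfloor-1$ and $t=\lceil n/2\rceil-1$.

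For $k\ge4$ and large $n$, let $t$ be the least integer with $\binom t{k-2}\ge n$. Then $t=O(n^{1/(k-2)})$, and Theorem 4 applies with $m=n-t-2$.

For the upper bound, let $A'=\underline\psi(A)$ have $m$ items. Axiom $\alpha$ gives $\underline\psi(A')=A'$. Proposition 1 then yields $m\le k(n-m+1)^k$, whence $n-m=\Omega(n^{1/k})$. ∎
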